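\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{thmA}{Theorem A}

\def\E{\mathbb E}
\def\prob{\mathbb P}
\def\eps{\varepsilon}
\def\bq{\bar q}
\def\hr{\widehat\rho_k}
\def\hmu{\widehat\mu}
\def\ent{{\sf h}}
\def\cD{{\cal D}}
\def\cL{{\cal L}}
\def\de{{\rm d}}
\def\asp{\alpha_{\rm spin}}

\title{\Large\bf Belief Propagation-guided decimation beyond the spinodal point:\\
relative entropy bounds for random $k$-SAT at large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation (BP)-guided decimation assigns the variables of a random $k$-SAT formula in random order, drawing each one from its BP marginal. Montanari, Ricci-Tersenghi and Semerjian argued that the procedure works up to a spinodal density, where cascades of unit clauses become macroscopic. They predicted that this density is asymptotic to $e\,2^k/k$.

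We prove this asymptotic formula, and show that BP stays accurate strictly beyond it. There is an absolute $\delta>0$ with the following property. For large $k$, densities up to $(e+\delta)2^k/k$ and any $\eps>0$, a linear-time implementation has an output law $\hmu$ with $D(\mu\|\hmu)\le\eps n$ on average, where $\mu$ is the uniform measure on solutions. The implementation never resets its messages. For planted formulae the same holds for every $k\ge3$, slightly beyond their own spinodal point. For large $k$ the statement is false at density $9\cdot2^k/k$. The proof compares soft messages with a family of erasure channels. It bounds the success probability from below by $e^{-\eps n}$; a constant lower bound remains open.
\end{abstract}

\section{Introduction}

One can sample a solution of a satisfiable formula by visiting the variables in random order and drawing each from its exact marginal, given the earlier choices. \emph{BP-guided decimation} replaces these marginals by the estimates of belief propagation. The same scheme is now studied in machine learning as masked diffusion \cite{BGKM,HLMa}.

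The analysis proposed in \cite{MRS} for random $k$-SAT follows the idealized procedure, with exact marginals, on a random tree. Let $\phi(\theta)$ be the fraction of variables that are fixed, or implied by unit clause propagation (UCP), once a fraction $\theta$ has been fixed. The \emph{spinodal point} $\asp(k)$ is the first clause density at which the slope of $\phi$ diverges. The authors predicted $\asp(k)\sim e\,2^k/k$. They conjectured that below $\asp(k)$ the algorithm follows the tree model and succeeds with probability bounded away from zero.

Their argument assumes that BP gives nearly correct marginals throughout the process. This is a question about soft messages, whereas $\phi$ records only logical implications. The distinction does not disappear at large $k$. When $\Theta(n/k)$ variables remain, the residual formula has bounded average degree and short clauses, and its messages have no small parameter. Soft information could therefore undergo a phase transition before the implications do. This happens in the reconstruction problem for $k$-SAT \cite{WYYZb}.

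We show that for decimation at large $k$ the order is the opposite one. We measure accuracy as in \cite{HLMa,HLMb}, by the relative entropy from the uniform measure on solutions to the output law. This is the total error of the BP marginals along the idealized process. Our results are the following.
\begin{enumerate}
\item For large $k$ the relative entropy per variable can be made arbitrarily small at all densities up to $(e+\delta)2^k/k$. For planted formulae the analogous statement holds for every $k\ge3$.
\item The spinodal point is $(e+o_k(1))2^k/k$. Hence there is a range of densities in which $\phi$ jumps while BP remains accurate.
\item For large $k$ the relative entropy is of order $n$ at densities between $9\cdot2^k/k$ and $2^{k-1}$.
\end{enumerate}
We do not prove the whole conjecture of \cite{MRS}. Our lower bound on the success probability is $e^{-\eps n}$, and we do not show that a typical run of the actual algorithm follows the tree model.

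Section~\ref{sec:back} gives background and discusses related work. Section~\ref{sec:dec} defines the algorithm and states the theorems. Section~\ref{sec:tree} analyzes the tree model, and Section~\ref{sec:graph} returns to finite formulae. Section~\ref{sec:concl} lists open questions. The lemmas are proved in the appendix.

\section{Random $k$-SAT and message passing: Background and related work}
\label{sec:back}

A formula $G$ has $n$ variables and $\lfloor\alpha n\rfloor$ clauses, each on $k$ distinct variables. We write $Z$ for its number of solutions and $\mu_G$ for the uniform measure on them. We consider two ensembles of pairs $(G,x)$.
\begin{itemize}
\item In the \emph{uniform ensemble} the clauses are independent and uniform, and $x\sim\mu_G$. We set $\rho=k\alpha/2^k$. We always assume here that $k\ge k_0$, a large absolute constant, and that $\rho\le k/2$. Then $G$ is satisfiable with high probability \cite{AP}. Unsatisfiable formulae contribute zero to all expectations.
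\item In the \emph{planted ensemble} $x$ is uniform on $\{0,1\}^n$, and the clauses are independent and uniform among those that $x$ satisfies. We set $\rho=k\alpha/(2^k-1)$ and allow any $k\ge3$. Given $G$, again $x\sim\mu_G$.
\end{itemize}
We put $\eps_k=(3/4)^k$ in the first case and $\eps_k=0$ in the second. Logarithms are natural, $\bq=1-q$, and constants in $O(\cdot)$ are absolute.

Let $T$ be the random tree in which every variable has ${\sf Poisson}(k\alpha)$ child clauses, each with $k-1$ child variables and uniform signs. Let $T_r$ be its first $r$ generations. For a variable $v$, let $p_v^{(r)}$ be the probability that $x_v=1$ in a uniform solution of the first $r$ generations below $v$.

\begin{lemma}\label{lem:prior}
In the uniform ensemble, $\log[p_v^{(r)}/(1-p_v^{(r)})]$ converges in $L^2$ as $r\to\infty$. The limit $p=p_v\in(0,1)$ of $p_v^{(r)}$ has a law $\pi$ symmetric about $1/2$, and
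\begin{equation}\label{eq:prior}
\E|p-1/2|=O(\eps_k),\qquad \Sigma:=\sum_{l\ge2}(\E p^l)^{k-2}\le\frac{\eps_k}{k2^k}.
\end{equation}
\end{lemma}

Given $T$, draw $x$ as follows. Its restriction to $T_r$ is a solution of $T_r$, chosen with weight $\prod_u p_u^{x_u}(1-p_u)^{1-x_u}$, where $u$ runs over generation $r$. These laws are consistent in $r$. We use the following recent theorem, which settles at large $k$ the local convergence conjecture of \cite{MRS}.

\begin{thmA}[{\cite[Theorem 1.1(i)]{HLY}; see also \cite[Lemma 6.2]{WYYZb}}]
In the uniform ensemble, with $k\ge k_0$ and $\alpha\le2^{k-1}$, fix $r$. The radius-$r$ neighborhood of a uniformly chosen variable, marked by $x$, converges in law to $T_r$ marked as above.
\end{thmA}

For the planted ensemble the analogous statement is elementary, with a different tree $(T,x)$. The root has a uniform value. Each variable receives ${\sf Poisson}(2^k\rho)$ candidate clauses, with uniform signs and new variables of independent uniform values, and the violated candidates are discarded. In this ensemble we set $p_v=1/2$ and $\pi=\delta_{1/2}$.

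The published rigorous work on BP decimation for $k$-SAT mainly concerns its failure. Coja-Oghlan \cite{CO} showed that a version which restarts BP at each step fails above a constant multiple of $2^k/k$. Coja-Oghlan and Pachon-Pinzon \cite{COP} located several transitions of the idealized process at higher densities. For XORSAT all BP messages are hard or uniform, and the success threshold of the algorithm is the spinodal point \cite{XOR}. For $4$-SAT, Ricci-Tersenghi and Semerjian \cite{RS} observed success up to $\alpha\approx9.05$, although $\asp(4)\approx8.05$. Our result shows that a gap between the spinodal point and the loss of accuracy of BP survives at leading order as $k\to\infty$.

Closest to this paper is the work of Huang, Li and Montanari. They reduce relative entropy bounds for masked diffusion to non-reconstruction on a partly revealed tree \cite{HLMa}, and locate the threshold for the antiferromagnetic Potts model \cite{HLMb}. Their results are for pairwise models. Section~\ref{sec:graph} adapts their reduction, which is related to the area argument of \cite{Maxwell}. The new part of our proof is the tree analysis.

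That analysis also uses known ideas. The ordering of channels and the entropy and Bhattacharyya functionals come from coding theory \cite{MCT}. Expansions in moments of the messages are standard in the interpolation method \cite{FL}. Contraction of an information functional between two boundary conditions was used for pairwise models in \cite{ACGP}.

Other algorithms find \cite{Fix} and even sample \cite{GSZ,WYYZa} solutions at densities $(1-o_k(1))2^k\log k/k$. Our theorems concern what decimation itself achieves.

\section{The decimation procedure}
\label{sec:dec}

\subsection{Belief propagation}

Let $z(v,a)$ be the value of $x_v$ that does not satisfy clause $a$. A message $m_{v\to a}$ is a distribution on $\{0,1\}$. One iteration replaces all messages in parallel by
\begin{equation}\label{eq:bp}
m_{v\to a}(\sigma)\ \propto\prod_{\substack{b\ni v,\ b\ne a\\ z(v,b)=\sigma}}\Big(1-\prod_{u\in b\setminus v}m_{u\to b}(z(u,b))\Big).
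\end{equation}
If $v$ has been fixed, its messages are set instead to the point mass at $x_v$. The BP marginal $\nu_v$ is given by \eqref{eq:bp} without the restriction $b\ne a$.

\subsection{Unit clause propagation}

Take the marked tree $(T,x)$ and fix each variable to its value in $x$, independently with probability $\theta$. A variable is \emph{frozen} if it is fixed or if UCP implies its value. Let $\phi(\theta)$ be the probability that the root is frozen. This is the tree model of \cite{MRS}, with the undecimated messages taken at their limit. Define
\[
\asp(k)=\inf\{\alpha:\ \phi\text{ is not Lipschitz on }[0,1]\}.
\]
In the planted ensemble, $\phi$ is the least solution of $1-\phi=(1-\theta)\exp(-\rho\phi^{k-1})$; see \eqref{eq:hard} below. As computed in \cite{MRS}, the slope of this solution first diverges when $\rho$ equals
\[
\hr=\Big(\frac{k-1}{k-2}\Big)^{k-2}\in[2,e).
\]

\subsection{Decimation}

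The algorithm is given in Table~\ref{tab:algo}. As in \cite{MRS}, the messages are carried over from one step to the next. The schedule has two integer parameters, $r_0$ and $N$, and the cost is $O(r_0+N)$ arithmetic operations per edge.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\hline
1:& draw independent uniform times $t_v\in(0,1]$ for the variables;\\
2:& set all messages to the uniform distribution and perform $r_0$ iterations;\\
3:& {\bf for} $i=0,\dots,N-1$\\
4:& \quad for each $v$ with $i/N<t_v\le(i+1)/N$, draw $x_v$ from $\nu_v$ and fix it;\\
5:& \quad perform one iteration;\\
6:& {\bf return} $x$ if it is a solution, and FAIL otherwise.\\
\hline
\end{tabular}
\caption{BP-guided decimation. A vanishing normalization in \eqref{eq:bp} also counts as FAIL.}
\label{tab:algo}
\end{table}

Let $\hmu_{G,t}$ be the law of the output, given the formula and the times, and put
\[
\cD_n(r_0,N)=\frac1n\,\E\,D(\mu_G\,\|\,\hmu_{G,t}).
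\]
From now on, $\nu_v$ denotes the BP marginal obtained when the earlier variables take their values in the reference solution $x$. By induction, every message then gives positive weight to the reference value. Thus $\hmu_{G,t}(x)=\prod_v\nu_v(x_v)$, and the chain rule gives
\begin{equation}\label{eq:chain}
\cD_n=\frac1n\sum_v\E\,D\big(\mu_G(x_v\in\cdot\mid x_u:t_u<t_v)\,\big\|\,\nu_v\big)
=\cL_n-\frac1n\E\log Z,
\end{equation}
where $\cL_n(r_0,N)=-n^{-1}\sum_v\E\log\nu_v(x_v)$.

\begin{theorem}\label{thm:main}
There are absolute constants $\delta>0$ and $k_0$ such that
\[
\lim_{N\to\infty}\ \limsup_{r_0\to\infty}\ \limsup_{n\to\infty}\ \cD_n(r_0,N)=0
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] the uniform ensemble, with $k\ge k_0$ and $\alpha\le(e+\delta)2^k/k$;
\item[(b)] the planted ensemble, with $k\ge3$ and $\alpha\le(\hr+\delta)(2^k-1)/k$.
\end{enumerate}
In particular, for every $\eps>0$ there are $r_0,N$ such that, for large $n$ and with probability at least $1-\eps$ over $(G,t)$, the algorithm returns a solution with probability at least $e^{-\eps n}$.
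\end{theorem}

\begin{theorem}\label{thm:spin}
Consider the uniform ensemble. For each $\eps>0$ and all $k\ge k_1(\eps)$ the following hold.
\begin{enumerate}
\item[(a)] If $\rho\le e-\eps$, then $\phi$ is Lipschitz. For each $\theta$, the expected fraction of variables of $G$ frozen by $\{x_v:t_v\le\theta\}$ converges to $\phi(\theta)$.
\item[(b)] If $e+\eps\le\rho\le3$, then $\phi$ is discontinuous.
\item[(c)] If $e+\eps\le\rho\le e+\delta$, there is an interval of $\theta$ on which the limiting BP message on the tree is a point mass with probability at least $\phi(\theta)+c(\eps)/k$, where $c(\eps)>0$.
\end{enumerate}
In particular $\asp(k)=(e+o_k(1))2^k/k$.
\end{theorem}

The limit in (c) is the law $\omega_\theta^-$ defined in Section~\ref{sec:tree}.

\begin{theorem}\label{thm:fail}
In the uniform ensemble, with $k\ge k_0$ and $9\le\rho\le k/2$, we have $\liminf_n\cD_n(r_0,N)\ge1/(4k)$ for all $r_0$ and $N$.
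\end{theorem}

\subsection{Intuitive picture}

Let $y=1-\phi$. A small change in $y$ is multiplied at each generation of the tree by about
\[
\rho(k-1)\,y(1-y)^{k-2}\le\rho/\hr .
\]
This explains the location of the spinodal point.

For soft messages, let $y_j$ be the probability that $j$ independent samples from a message do not all agree. The entropy of the message is $\sum_{j\ge2}y_j/(j(j-1))$. We shall find that, at a fixed point, the linearized recursion for this sum has the multiplier above in its $j$-th term, with $y_j$ in place of $y$. Each order $j$ therefore acts as an erasure channel, and every fixed point is stable when $\rho<\hr$.

There is also some room left. The numbers $y_2$ and $y_3$ cannot both maximize the multiplier, because $y_3=\frac32y_2$. At large $j$ a second functional, the Bhattacharyya parameter, contracts strictly faster. A combination of the two functionals carries us past $\hr$. Theorem~\ref{thm:spin}(c) describes what happens there: BP becomes certain of many variables before UCP reaches them.

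\section{The tree model and its analysis}
\label{sec:tree}

A \emph{channel} is the law $\omega$ of a pair $(p,q)\in[0,1]^2$ with $p\sim\pi$ and $\E[q\mid p]=p$, invariant under $(p,q)\mapsto(\bar p,\bq)$. Here $p$ is a prior message and $q$ a posterior one. We write $\omega(F)$ for the mean of a function $F$. We write $\omega\preceq\omega'$ if $\omega(F)\le\omega'(F)$ for all continuous $F(p,q)$ that are convex in $q$. The least channel $\bot$ has $q=p$. The greatest channel $\top$ has $q\in\{0,1\}$.

Draw ${\sf Poisson}(2^k\rho)$ clauses $a$, with uniform signs $\sigma_a\in\{0,1\}$ and independent pairs $(p_{ai},q_{ai})\sim\omega$ for $i\le k-1$. Set
\[
P_a=\prod_ip_{ai},\quad Q_a=\prod_iq_{ai},\quad
A_\sigma=\prod_{a:\sigma_a=\sigma}(1-P_a),\quad W_\sigma=\prod_{a:\sigma_a=\sigma}(1-Q_a).
\]
In the planted ensemble, use $A_0=A_1=e^{-\rho}$ instead. Define
\begin{equation}\label{eq:psi}
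\Psi_0\omega(F)=\E\Big[\frac{W_0+W_1}{A_0+A_1}\,F\Big(\frac{A_1}{A_0+A_1},\frac{W_1}{W_0+W_1}\Big)\Big],
\qquad\Psi_\theta\omega=(1-\theta)\Psi_0\omega+\theta\,\top .
\end{equation}
The integrand is zero when $W_0+W_1=0$. With $\ent$ the binary entropy, we shall use the functionals
\[
H(\omega)=\omega(\ent(q)),\qquad y_j(\omega)=\omega(1-q^j-\bq^j),\qquad
b_s(\omega)=\omega(q^s\bq^{1-s}+q^{1-s}\bq^s),
\]
for $j\ge2$ and $0<s\le1/2$. We abbreviate $b=b_{1/2}$. All of them are nonincreasing in $\omega$ and vanish at $\top$. Moreover $y_j$ increases with $j$, and both $y_j$ (as $j\to\infty$) and $b_s$ (as $s\to0$) tend to $y_\infty(\omega)=\prob_\omega(0<q<1)$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $\Psi_\theta$ maps channels to channels. It is weakly continuous, and nondecreasing in $\omega$ and in $\theta$.
\item[(b)] The limits $\omega_\theta^-=\lim_r\Psi_\theta^r\bot$ and $\omega_\theta^+=\lim_r\Psi_\theta^r\top$ exist. They are the least and greatest fixed points of $\Psi_\theta$, and are nondecreasing in $\theta$.
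\item[(c)] If $\omega\preceq\omega'$ and $H(\omega)=H(\omega')$, then $\omega=\omega'$.
\item[(d)] In $(T,x)$, reveal each variable of generation $d<r$ independently with probability $\theta_d$. Let $q$ be the conditional probability that the root equals $1$, given these values and the tree ($T$ in the uniform ensemble, $T_r$ in the planted one). Then $q$ is computed by BP from the messages $p_u$ at generation $r$, and $(p_{\rm root},q)\sim\Psi_{\theta_0}\cdots\Psi_{\theta_{r-1}}\bot$. If generation $r$ is revealed too, $\bot$ is replaced by $\top$.
\end{enumerate}
\end{lemma}

Put $w_j=1/(j(j-1))$, and define $c_j(s)$ by
\[
(1-t)^s+(1-t)^{1-s}=2-t-\sum_{j\ge2}c_j(s)t^j .
\]
Then $H=\sum_jw_jy_j$. The $c_j(s)$ form a probability distribution on $j\ge2$, with tails
\begin{equation}\label{eq:tails}
\sum_{j>l}c_j(s)=\prod_{i=1}^l\Big(1-\frac si\Big)+\prod_{i=1}^l\Big(1-\frac{1-s}i\Big).
\end{equation}

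\begin{lemma}\label{lem:hell}
For every channel $\omega$, uniformly in $s$,
\[
b_s(\Psi_\theta\omega)=(1-\theta)\Big[\exp\Big(-\rho\sum_jc_j(s)(1-y_j(\omega))^{k-1}\Big)+O(\eps_k)\Big].
\]
\end{lemma}

By \eqref{eq:tails} the distribution $c_j(s)$ escapes to infinity as $s\to0$. Hence
\begin{equation}\label{eq:hard}
y_\infty(\Psi_\theta\omega)=(1-\theta)\big[\exp\big(-\rho(1-y_\infty(\omega))^{k-1}\big)+O(\eps_k)\big].
\end{equation}
The next lemma is the comparison with erasure channels. Write $z_j(\omega)=(1-y_j(\omega))^{k-2}+\eps_k$.

\begin{lemma}\label{lem:step}
Let $\omega\preceq\omega'$ and $\Delta_j=y_j(\omega)-y_j(\omega')\ge0$. Then
\begin{align}
H(\Psi_\theta\omega)-H(\Psi_\theta\omega')&\le\rho(k-1)\sum_jw_j\,y_j(\Psi_\theta\omega)\,z_j(\omega')\,\Delta_j,\label{eq:stepH}\\
b_s(\Psi_\theta\omega)-b_s(\Psi_\theta\omega')&\le\rho(k-1)\,b_s(\Psi_\theta\omega)\sum_jc_j(s)\,z_j(\omega')\,\Delta_j.\label{eq:stepb}
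\end{align}
\end{lemma}

The right side of \eqref{eq:stepH} involves $y_j$ at two different channels, so it is useful only near a fixed point. There a second difficulty appears. Two channels with nearly equal entropies can have very different $y_j$ for large $j$. We deal with this by using the potential
\[
\Phi=H+\eta\,b,\qquad 0<\eta\le1,
\]
whose second term gives more weight to large $j$. For $q\in(0,1)$ define
\[
u_j(q)=q^{j-2}+\bq^{j-2},\quad \gamma_j=j(j-1)c_j(1/2),\quad
g(q)=\tfrac12(q\bq)^{-3/2},\quad V(q)=\frac1{q\bq}+\eta\,g(q).
\]
Then $-V$ is the second derivative of $\ent(q)+2\eta\sqrt{q\bq}$. Since $\sum_j\gamma_jt^{j-2}=\frac12(1-t)^{-3/2}$, we have $\gamma_j\to\infty$ and
\begin{equation}\label{eq:sums}
\sum_ju_j=\frac1{q\bq}\le g,\qquad\sum_j\gamma_ju_j=\big(q^{3/2}+\bq^{3/2}\big)g\le g.
\end{equation}

\begin{lemma}\label{lem:crit}
Fix the ensemble, $k$ and $\alpha$. Suppose there are $\eta\in(0,1]$, an integer $M\ge2$ and $\lambda_0<1$ such that every fixed point of every $\Psi_\theta$ satisfies
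\begin{equation}\label{eq:crit}
\rho(k-1)\sum_ju_j(q)\big[y_jz_j+\eta\,\gamma_j\,b\,z_{\min(j,M)}\big]\le\lambda_0V(q)\qquad\text{for all }q\in(0,1).
\end{equation}
Then $\omega_\theta^-=\omega_\theta^+$ for all $\theta\in[0,1]$.
\end{lemma}

\begin{lemma}\label{lem:verify}
There is an absolute $\delta'>0$ such that the hypothesis of Lemma~\ref{lem:crit} holds whenever $\rho\le\hr+\delta'$, in the planted ensemble for $k\ge3$ and in the uniform ensemble for $k\ge k_0$.
\end{lemma}

Take $\delta=\delta'/2$. Since $\hr\to e$, the last two lemmas give the main result on the tree.

\begin{theorem}\label{thm:tree}
Under the hypotheses of Theorem~\ref{thm:main}, $\Psi_\theta$ has a unique fixed point for every $\theta\in[0,1]$.
\end{theorem}

\section{From the tree to finite formulae}
\label{sec:graph}

Let $h^\pm(\theta)=H(\Psi_0\omega_\theta^\pm)$. These are the entropies of a variable that is not yet fixed, with and without knowledge of a distant boundary.

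\begin{lemma}\label{lem:graph}
The limit $\cL(r_0,N)=\lim_n\cL_n(r_0,N)$ exists, and
\[
\cL(r_0,N)\ge\int_0^1h^-\de\theta,\qquad
\lim_{N\to\infty}\limsup_{r_0\to\infty}\cL(r_0,N)=\int_0^1h^-\de\theta,\qquad
\liminf_{n\to\infty}\frac{\E\log Z}n\ge\int_0^1h^+\de\theta.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:tree} gives $h^-=h^+$. The first claim follows from \eqref{eq:chain} and Lemma~\ref{lem:graph}. By Jensen's inequality, the probability of returning a solution is at least $\exp(-D(\mu_G\|\hmu_{G,t}))$. The last claim follows by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spin}]
The prior messages lie in $(0,1)$. So in Lemma~\ref{lem:basic}(d) the posterior is $0$ or $1$ exactly when the revealed values freeze the root. Therefore $1-\phi(\theta)=\lim_ry_\infty(\Psi_\theta^r\bot)$.

Put $X=k(1-\theta)$, and let $Y_r=ky_\infty(\Psi_\theta^r\omega)$ for $\omega=\bot$ or $\top$. Both sequences are monotone; call their limits $Y^-(\theta)$ and $Y^+(\theta)$. For $\rho\le3$, Eq.~\eqref{eq:hard} gives
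\begin{equation}\label{eq:Yrec}
Y_{r+1}=X\exp(-\rho e^{-Y_r})\,(1+O(1/k)).
\end{equation}
Hence $X=\chi(Y^\pm)(1+O(1/k))$, where
\[
\chi(Y)=Y\exp(\rho e^{-Y}),\qquad\frac{\de\log\chi}{\de\log Y}=1-\rho Ye^{-Y}.
\]

(a) Here the last derivative is at least $\eps/e$. Take $\theta\le\theta'<1$ with $X\le(1+1/k)X'$. Let $Y=Y^-(\theta)$, and let $Y'$ be either of $Y^\pm(\theta')$. Then $Y'\le Y\le(1+O(1/(\eps k)))Y'$. Apply \eqref{eq:stepb} to the two sequences of channels, and let $s\to0$ and then $r\to\infty$. Changing $\theta$ to $\theta'$ changes $ky_\infty$ by at most $X-X'$, so
\[
Y-Y'\le\rho Y\big[(1-Y'/k)^{k-2}+\eps_k\big](Y-Y')+X-X' .
\]
The coefficient of $Y-Y'$ is at most $\rho/e+o_k(1)\le1-\eps/4$. Thus $Y-Y'\le(4/\eps)(X-X')$. It follows that $\phi$ is Lipschitz on $[0,1)$, and it is continuous at $1$ because $\phi(\theta)\ge\theta$. The choice $\theta'=\theta$ shows that $Y^-=Y^+$.

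Now take a variable of $G$ whose radius-$r$ neighborhood is a tree. It is frozen if the fixed values inside this tree freeze it. Conversely, if it is frozen, then it is determined by these values together with those at distance $r$. By Theorem~A, the limit points of the expected frozen fraction lie between $1-y_\infty(\Psi_\theta^r\bot)$ and $1-y_\infty(\Psi_\theta^r\top)$. Let $r\to\infty$.

(b) Choose $\kappa=\kappa(\eps)\in(0,1)$ such that $\rho Ye^{-Y}\ge1+\kappa$ on $[1-\kappa,1+\kappa]$. Then $\chi(1-\kappa)\ge e^{2\kappa^2}\chi(1+\kappa)$, so that
\[
X_1:=e^{\kappa^2/2}\chi(1+\kappa)\ <\ X_2:=e^{-\kappa^2/2}\chi(1-\kappa).
\]
If $X\ge X_1$, then \eqref{eq:Yrec} preserves the inequality $Y_r\ge1+\kappa$, and so $Y^-\ge1+\kappa$. If $X\le X_2$, then $Y^-\ne1-\kappa$, because $X=\chi(Y^-)(1+O(1/k))$. Hence $Y^-$ omits the value $1-\kappa$. As it vanishes at $\theta=1$, it is discontinuous.

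(c) For $X\in[X_1,X_2]$, Eq.~\eqref{eq:Yrec} also preserves $Y_r\le1-\kappa$, so $Y^+\le1-\kappa$. The set $\{q\in\{0,1\}\}$ is closed. It therefore has probability at least $1-Y^+/k\ge\phi(\theta)+2\kappa/k$ under $\omega_\theta^+$. Finally $\omega_\theta^+=\omega_\theta^-$ by Theorem~\ref{thm:tree}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Put $X=(k-1)(1-\theta)$, $\omega_r=\Psi_\theta^r\bot$ and $v_r=\Psi_0\omega_r(4q\bq)$. Then $v_0\ge3/4$ and $y_2(\omega_{r+1})=(1-\theta)v_r/2$. By Cauchy--Schwarz and Lemma~\ref{lem:hell},
\[
v_{r+1}\ge b(\Psi_0\omega_{r+1})^2\ge1-2\rho\,e^{-Xv_r/2}-O(\eps_k).
\]
If $X\ge X_0:=\frac83\log(10\rho)$, induction gives $v_r\ge1-2\rho e^{-3X/8}-O(\eps_k)\ge3/4$ for all $r$. Since $\ent(q)\ge4q\bq\log2$,
\[
\int_0^1(\log2-h^-)\,\de\theta\le\frac{\log2}{k-1}\Big(X_0+\frac8{15}\Big)+O(\eps_k).
\]
On the other hand $\E\log Z\le\log(1+\E Z)$, so $\limsup_n n^{-1}\E\log Z\le\log2-\rho/k$. By \eqref{eq:chain} and Lemma~\ref{lem:graph},
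\[
k\liminf_n\cD_n\ge\rho-\Big(\frac83\log(10\rho)+\frac8{15}\Big)\log2-o_k(1),
\]
uniformly in $9\le\rho\le k/2$. Apart from the $o_k(1)$, the right side increases with $\rho\ge9$ and exceeds $0.31$ at $\rho=9$.
\end{proof}

\section{Conclusions and future directions}
\label{sec:concl}

For large $k$, BP first loses accuracy along the decimation process at a density between $(e+\delta)2^k/k$ and $9\cdot2^k/k$. This is strictly above the spinodal point, and below the reach of other samplers by a factor of order $\log k$. Our $\delta$ is small and we have not optimized either end of the window. It would be interesting to identify the constant.

Theorem~\ref{thm:main} evaluates BP along a uniformly random solution. The actual algorithm feeds its own errors back into later steps. A constant lower bound on its success probability would follow from a bound $D(\mu_G\|\hmu_{G,t})=O(1)$ for some schedule. That seems to require control of BP at depths where the neighborhoods contain many cycles.

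Two other restrictions remain. In the uniform ensemble we need $k$ large. We also use the initial $r_0$ iterations to make the later messages approximate posteriors, so that the proof does not cover a version which resets the messages at each step.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Let $h_r$ be the log-odds of $p^{(r)}$. Its law is symmetric and $h_0=0$. The recursion is $h_{r+1}=\sum_a\pm\log(1-P_a)$, with ${\sf Poisson}(k\alpha)$ terms and independent uniform signs. Each $P_a$ is a product of $k-1$ independent copies of $p=p^{(r)}$. Therefore
\[
\E e^{h_{r+1}}=\exp\Big(\frac{k\alpha}2\sum_{l\ge2}(\E p^l)^{k-1}\Big).
\]
Suppose that $\E e^{h_r}\le1.01$. For $l\ge2$ we have $p^{l-1}\bar p\le1/(2l)$, and hence $\E p^l\le0.505/l$. For large $k$ this gives $\sum_{l\ge2}(\E p^l)^{k-2}\le2(0.2525)^{k-2}$. It follows that $\E e^{h_{r+1}}\le1+O(k\,0.505^k)\le1.01$, and the bounds hold for all $r$ by induction. By symmetry, $\E h_r^2\le2(\E e^{h_r}-1)=O(k\,0.505^k)$. This proves \eqref{eq:prior} for each $p^{(r)}$.

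The derivative of $\log(1-P_a)$ in the log-odds of one factor is at most, in absolute value, the product of the other $k-2$ factors. Change the factors one at a time. The random signs remove the cross terms between clauses, so
\[
\E(h_{r+2}-h_{r+1})^2\le k\alpha(k-1)^2(0.2525)^{k-2}\,\E(h_{r+1}-h_r)^2 .
\]
The coefficient is below $1/2$ for large $k$. Hence $h_r$ converges in $L^2$, and \eqref{eq:prior} passes to the limit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) In the uniform ensemble, the conditional mean of $W_\sigma$ given the signs and the $p_{ai}$ is $A_\sigma$. In the planted ensemble $\E W_\sigma=e^{-\rho}$. Thus $\Psi_0\omega$ is a channel.

The integrand of \eqref{eq:psi} is continuous in the pairs $(p_{ai},q_{ai})$ wherever $A_0+A_1>0$. The event that there are many clauses, or that $A_0+A_1$ is small, contributes little uniformly in $\omega$. This follows from the conditional mean just computed, or from boundedness in the planted case. Continuity follows.

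If $F$ is convex in $q$, then $(W_0+W_1)F(p,W_1/(W_0+W_1))$ is convex in $(W_0,W_1)$. This vector is affine in each $q_{ai}$. Replacing $\omega$ by $\omega'$ in one pair at a time proves monotonicity in $\omega$. Monotonicity in $\theta$ holds because $\Psi_0\omega\preceq\top$.

(b) Both sequences are monotone. Each monomial $p^iq^j$ is convex in $q$, so all moments converge. The other claims follow from (a).

(c) For large $C$, the functions $-C\ent(q)\pm p^iq^j$ are convex in $q$. Hence the two channels have the same moments.

(d) Use induction on $r$, and consider an unrevealed root. In the uniform ensemble, condition on $T$. Take as reference a uniform root value and independent assignments of the subtrees of its children, each drawn from its own tree measure. The law of $x$ is this reference conditioned on satisfying the root clauses. That event has probability $(A_0+A_1)/2$. Given the observations and the root value $\sigma$, it has probability $W_\sigma$. Bayes' rule gives \eqref{eq:psi}.

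In the planted ensemble take as reference the law in which no candidate clause at the root is discarded. The planted law is this reference conditioned on the absence of violated candidates, an event of probability $e^{-\rho}$. The same calculation applies. A revealed root contributes the term $\theta\top$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hell}]
It is enough to take $\theta=0$. By symmetry,
\[
b_s(\Psi_0\omega)=2\,\E\frac{W_1^sW_0^{1-s}}{A_0+A_1},\qquad\E Q^j=2^{1-k}(1-y_j)^{k-1}.
\]
Write $(1-t)^{s'}=1-\sum_{j\ge1}a_j(s')t^j$, so that $a_1(s')=s'$ and $c_j(s)=a_j(s)+a_j(1-s)$. In the planted ensemble the Poisson product formula gives
\[
b_s(\Psi_0\omega)=\exp\Big(\rho-2^{k-1}\rho\sum_{j\ge1}\big(a_j(s)+a_j(1-s)\big)\E Q^j\Big).
\]
The term $j=1$ cancels $\rho$, which proves the claim with no error.

In the uniform ensemble, let $\E'$ denote expectation given the signs and prior messages, and let $p=A_1/(A_0+A_1)$. Then
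\[
b_s(\Psi_0\omega)=\E\Big[2p^s\bar p^{1-s}\prod_aD_a\Big],\qquad D_a=\frac{\E'(1-Q_a)^{s'}}{(1-P_a)^{s'}},
\]
where $s'$ is $s$ or $1-s$ according to the sign of $a$. Jensen's inequality gives $D_a\in[0,1]$. Also $|2p^s\bar p^{1-s}-1|\le2|p-1/2|$. By \eqref{eq:prior} we may drop this prefactor at a cost $O(\eps_k)$. Next,
\[
1-D=(1-P)^{-s'}\sum_{j\ge2}a_j(s')\big(\E'Q^j-P^j\big).
\]
The sum lies in $[0,P]$, and $0\le(1-P)^{-s'}-1\le P/(1-P)$. As $\E[P^2/(1-P)]\le\Sigma$, we obtain
\[
\E(1-D)=\sum_{j\ge2}a_j(s')\E Q^j+O(\Sigma).
\]
The Poisson product formula and $k\alpha\Sigma\le\eps_k$ finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
All terms scale with $1-\theta$, so take $\theta=0$. Let $F(q)$ be continuous, concave and symmetric about $1/2$. Put $\omega_\tau=(1-\tau)\omega+\tau\omega'$, so that $\omega\preceq\omega_\tau\preceq\omega'$. Given the number of clauses, the expectation in \eqref{eq:psi} is a polynomial in $\tau$, with derivative bounded by a constant times that number. Differentiating selects one clause and one of its $k-1$ pairs. The remaining clauses again form a Poisson family.

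By symmetry we may give the selected clause the sign $1$. Adding it multiplies $W_0+W_1$ by $1-qQ$ and $A_0+A_1$ by $1-pP$, where $(p,q)$ is the output of the remaining clauses. Thus, in the uniform ensemble,
\begin{equation}\label{eq:palm}
-\frac{\de}{\de\tau}\Psi_0\omega_\tau(F)=2^k\rho(k-1)\,\E\int\frac{K(q,Uq')}{1-pU_0p'}\,(\omega-\omega')(\de p',\de q'),
\end{equation}
where
\[
K(q,S)=(1-qS)\,F\Big(\frac{q(1-S)}{1-qS}\Big).
\]
Here $(p,q)\sim\Psi_0\omega_\tau$. The pair $(U_0,U)$ is independent of it, and is the coordinatewise product of $k-2$ independent samples from $\omega_\tau$. In the planted ensemble the denominator in \eqref{eq:palm} is absent.

The function $K(q,Uq')$ is concave in $q'$. It remains concave after multiplication by the nonnegative function $(1-U_0)^{-1}-(1-pU_0p')^{-1}$ of $p'$. Since $\omega\preceq\omega'$, replacing the denominator in \eqref{eq:palm} by $1-U_0$ can only increase the right side.

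For $F=\ent$, the expansion $(1-t)\log(1-t)=-t+\sum_jw_jt^j$ gives the identity
\begin{equation}\label{eq:key}
K(q,S)=\ent(q)+Sq\log q-\sum_{j\ge2}w_j(q-q^j)S^j .
\end{equation}
Terms affine in $q'$ integrate to zero against $\omega-\omega'$, and $(q')^j$ integrates to $-\Delta_j/2$. Moreover
\[
\E(q-q^j)=\tfrac12y_j(\Psi_0\omega_\tau)\le\tfrac12y_j(\Psi_0\omega).
\]
Finally, using $U^j\le U$ and $\E[U\mid U_0]=U_0$,
\[
\E\frac{U^j}{1-U_0}\le\E U^j+\E\frac{U_0^2}{1-U_0}
=\Big(\frac{1-y_j(\omega_\tau)}2\Big)^{k-2}+\Sigma\le2^{2-k}z_j(\omega').
\]
In the planted ensemble only $\E U^j$ appears, and the last bound holds with $\eps_k=0$. The constants multiply to $2^k\rho(k-1)\cdot\frac14\cdot2^{2-k}=\rho(k-1)$. Integration over $\tau$ proves \eqref{eq:stepH}.

For $F=q^s\bq^{1-s}+q^{1-s}\bq^s$, averaging over the symmetric variable $q$ gives
\[
\E K(q,S)=\tfrac12b_s(\Psi_0\omega_\tau)\Big(2-S-\sum_jc_j(s)S^j\Big).
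\]
The same estimates prove \eqref{eq:stepb}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
\emph{Local contraction.} Let $\lambda=(1+\lambda_0)/2$. We claim that there is $\eps>0$, independent of $\theta$, with the following property. If $\Psi_\theta\omega=\omega\preceq\omega'$ and $\Phi(\omega)-\Phi(\omega')\le\eps$, then
\begin{equation}\label{eq:local}
\Phi(\omega)-\Phi(\Psi_\theta\omega')\le\lambda\big(\Phi(\omega)-\Phi(\omega')\big).
\end{equation}
Write $y_j,b,z_j$ for the values at $\omega$, and $z_j'=z_j(\omega')$. By Lemma~\ref{lem:step}, the left side of \eqref{eq:local} is at most $\sum_j\kappa_j\Delta_j$, where
\[
j(j-1)\kappa_j=\rho(k-1)\,z_j'\,(y_j+\eta\gamma_jb).
\]
Given $\zeta>0$, choose $J\ge M$ such that $\zeta\gamma_j\ge2$ for all $j>J$. Since $w_j\Delta_j\le\eps$, a small enough $\eps$ ensures $z_j'\le z_j+\zeta$ for $j\le J$. The $z_j'$ are at most $2$ and are nonincreasing in $j$. Hence, for every $j$,
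\[
y_jz_j'\le y_jz_j+\zeta+\zeta\gamma_j,\qquad bz_j'\le bz_{\min(j,M)}+\zeta .
\]
By \eqref{eq:crit} and \eqref{eq:sums}, for $\zeta$ small enough,
\[
\sum_jj(j-1)\kappa_ju_j\le\lambda_0V+3\rho k\zeta g\le\lambda V .
\]
This says that the continuous function
\[
\lambda\big(\ent(q)+2\eta\sqrt{q\bq}\big)-\sum_j\kappa_j(1-q^j-\bq^j)
\]
is concave. Its mean under $\omega$ is therefore at least its mean under $\omega'$, which gives \eqref{eq:local}.

\emph{Continuation.} The fixed point is unique at $\theta=1$. Suppose that it is unique at $\theta'$, and call it $\omega_*$. Take $\theta\le\theta'$ with $\theta'-\theta\le(1-\lambda)\eps/2$, and let $\omega=\omega_\theta^-$. The sequence $\omega_r=\Psi_{\theta'}^r\omega$ is nondecreasing and converges to $\omega_*$.

Put $d_r=\Phi(\omega)-\Phi(\omega_r)$, so that $d_0=0$. We have $0\le\Phi\le2$. If $d_r\le\eps$, then \eqref{eq:local} gives
\[
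d_{r+1}\le\lambda d_r+2(\theta'-\theta)\le\eps .
\]
Thus $\Phi(\omega)-\Phi(\omega_*)\le\eps$. Since $\omega\preceq\omega_\theta^+\preceq\omega_*$, we can apply \eqref{eq:local} with $\omega'=\omega_\theta^+$. It yields $\Phi(\omega_\theta^-)=\Phi(\omega_\theta^+)$, so the two channels coincide by Lemma~\ref{lem:basic}(c). Finitely many such steps cover $[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:verify}]
Assume $\rho\le3$, and consider a fixed point of $\Psi_\theta$. Put
\[
X=(k-1)(1-\theta),\qquad Y_j=(k-1)y_j,\qquad\psi_k(Y)=Y\Big(1-\frac Y{k-1}\Big)^{k-2}.
\]
On $[0,k-1]$, the function $\psi_k$ has its unique maximum $1/\hr$ at $Y=1$, and $\psi_k(Y)\le Ye^{-Y/2}$. All constants below are absolute.

\emph{The entropy terms.} We have $u_2=2$, $u_3=1$ and $Y_3=\frac32Y_2$. The functions $\psi_k$, extended by zero, converge uniformly to $Ye^{-Y}$, whose unique maximum is also at $1$. Hence there is $c_0>0$ such that $2\psi_k(Y)+\psi_k(\frac32Y)\le3/\hr-c_0$ for all $k\ge3$ and $Y\ge0$. By \eqref{eq:sums},
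\begin{equation}\label{eq:v1}
\sum_ju_j\,\psi_k(Y_j)\le\frac1{\hr\,q\bq}-c_0 .
\end{equation}

\emph{The Bhattacharyya terms with small $j$.} Lemma~\ref{lem:hell} gives $(1-\theta)/21\le b\le1-\theta$, since $e^3<21$. Also $y_\infty\le1-\theta$, so Cauchy--Schwarz gives $b^2\le2(1-\theta)y_2$. Thus $X\le882\,Y_2$. For every $j$,
\begin{equation}\label{eq:v2}
B_j:=(k-1)\,b\,(1-y_j)^{k-2}\le X(1-y_j)^{k-2}\le882\,\psi_k(Y_2)\le441 .
\end{equation}

\emph{The Bhattacharyya terms with large $j$.} We claim that there are $c_1\in(0,1/10]$ and $M$ such that
\begin{equation}\label{eq:v3}
B_M\le1/\hr-c_1(\rho-1/2).
\end{equation}
Choose a compact interval $I\subset(0,\infty)$ outside which $882\,Ye^{-Y/2}\le1/10$. If $Y_2\notin I$, then \eqref{eq:v2} gives $B_M\le1/10$. This implies \eqref{eq:v3}, because $1/e-1/4>1/10$.

Suppose that $Y_2\in I$. Each product in \eqref{eq:tails} is convex in $s\in[0,1]$, so the tail is smallest at $s=1/2$. For $l=2$ it equals $1-s+s^2$, which is larger by $1/16$ at $s=1/4$. The sequence $\xi_j=(1-y_j)^{k-1}$ is nonincreasing, so summation by parts gives
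\[
\sum_j\big(c_j(1/2)-c_j(1/4)\big)\xi_j\ge\frac{\xi_2-\xi_3}{16}\ge\frac{Y_2e^{-3Y_2}}{32}.
\]
The last step uses the mean value theorem, $y_3\le3/4$, and $1-y\ge e^{-2y}$ on $[0,3/4]$. The right side is bounded below on $I$. By Lemma~\ref{lem:hell} there is $c\in(0,1/3)$ such that
\[
b\le(1-c\rho)\,b_{1/4}+O(\eps_k)(1-\theta).
\]
The function $q^{1/4}\bq^{3/4}+q^{3/4}\bq^{1/4}$ is continuous, at most $1$, and zero at both endpoints. By Dini's theorem it is at most $1-q^M-\bq^M+\zeta_M$, where $\zeta_M\to0$. Therefore $b_{1/4}\le y_M+\zeta_M(1-\theta)$. Together with \eqref{eq:v2}, this gives
\[
B_M\le(1-c\rho)\,\psi_k(Y_M)+441\big(\zeta_M+O(\eps_k)\big).
\]
Take $c_1=\min(c/e,1/10)$, and take $M$ and $k_0$ so large that the last term is at most $c_1/2$. This proves \eqref{eq:v3}.

\emph{Conclusion.} Choose $\eta\in(0,1]$ with $882\,\eta\sum_{2\le j<M}\gamma_j\le c_0$. Then the gain in \eqref{eq:v1} pays for the terms with $j<M$, which are bounded by \eqref{eq:v2} and $u_j\le2$. The summand $\eps_k$ in $z_j$ contributes at most $k\eps_kV$. By \eqref{eq:sums} and \eqref{eq:v3}, the left side of \eqref{eq:crit} is at most
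\[
\rho\Big[\Big(\frac1{\hr}+k\eps_k\Big)V-\eta c_1\Big(\rho-\frac12\Big)g\Big].
\]
Let $\delta'=\eta c_1/8$, and take $k_0$ so large that $k\eps_k\le\delta'$. Note that $\eta g\le V\le2g$ and $\hr+\delta'<3$. If $\rho\le1$, the last display is at most $0.6\,V$. If $1\le\rho\le\hr+\delta'$, it is at most
\[
\rho\,(1/\hr-\delta')\,V\le(1-\delta'/2)\,V .
\]
This proves \eqref{eq:crit}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
The marginal $\nu_v$ is the root marginal of a uniform solution of the computation tree of $v$. This tree has depth at most $r_0+N$, and some of its nodes are fixed. The reference assignment $x$ lifts to a solution of it. Hence $-\log\nu_v(x_v)$ is at most $\log2$ times its number of variable nodes. That number has a second moment bounded uniformly in $n$. Local convergence (Theorem~A in the uniform ensemble) therefore shows that $\cL_n$ converges to the corresponding expectation on $(T,x)$.

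Suppose the root is fixed in round $i$. Its marginal uses the value of a variable in generation $d\ge1$ only if the time of that variable is at most $(i+1-d)/N$. The messages in generation $i+1$ are those produced by step 2 of the algorithm. Define
\[
\omega_i=\Psi_{i/N}\,\omega_{i-1},
\]
starting from $\omega_0=\bot$ in the uniform ensemble and from $\omega_0=\Psi_0^{r_0}\bot$ in the planted one. By Lemma~\ref{lem:basic}(d), the exact posterior given these observations has mean entropy $H(\Psi_0\omega_i)$.

In the planted ensemble, the BP marginal is this posterior. In the uniform ensemble it becomes the posterior when the messages $p_u^{(r_0)}$ in generation $i+1$ are replaced by $p_u$. The replacement changes $\log\nu_v(x_v)$ by at most the sum of the absolute changes in their log-odds. By Lemma~\ref{lem:prior}, the mean of this sum tends to zero as $r_0\to\infty$. The posterior minimizes the expected logarithmic loss, so in both ensembles
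\[
\cL(r_0,N)\ge\frac1N\sum_{i<N}H(\Psi_0\omega_i),
\]
and the difference between the two sides tends to zero as $r_0\to\infty$.

By induction, $\omega_i\preceq\omega_{i/N}^-$. Since $h^-$ is nonincreasing, this proves the first claim. Conversely, fix $\theta'<\theta<1$ and $r$, and let $i=\lfloor N\theta\rfloor$. For large $N$ we have $\omega_i\succeq\Psi_{\theta'}^r\bot$, whatever $r_0$ is. Let $N\to\infty$, then $r\to\infty$, then $\theta'\uparrow\theta$. We find that $H(\Psi_0\omega_i)\to h^-(\theta)$ at each continuity point of $h^-$. Bounded convergence gives the second claim.

For the third claim, use the chain rule at fixed $G$ and $t$. It expresses $\log Z$ as the sum over $v$ of the conditional entropies of $x_v$ given $\{x_u:t_u<t_v\}$. Each term can only decrease if we also condition on all variables at distance at least $r$ from $v$. When the neighborhood of $v$ is a tree, the resulting posterior is computed by BP from the fixed boundary. Local convergence and Lemma~\ref{lem:basic}(d) give
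\[
\liminf_{n\to\infty}\frac1n\E\log Z\ge\int_0^1H\big(\Psi_0\Psi_\theta^{r-1}\top\big)\,\de\theta .
\]
Let $r\to\infty$.
\end{proof}

\end{document}
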